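# The Threshold of Restriction Access

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the restriction access model of Dvir, Rao, Wigderson and Yehudayoff, a learner sees an unknown device after some of its inputs are fixed and the device is simplified. Each input stays alive with probability $\mu$. Decision trees and DNF formulas are known to be efficiently learnable in this model for every constant $\mu>0$. We ask how large $\mu$ must be for *every* circuit to be learnable.

When surviving gates keep their names, the answer is one half. For each constant $\mu>1/2$, we properly PAC-learn all boolean circuits in polynomial time, under every input distribution. For formulas we do so at $\mu=1/2$ as well. For each constant $\mu<1/2$, learning circuits or formulas from restrictions is as hard as learning them from ordinary examples. This hardness needs correlated inputs: under product distributions we learn all circuits in polynomial time for every constant $\mu>0$. Names are essential for the distribution-free results. If they are erased, restrictions are no better than ordinary examples at any constant $\mu<1$.

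The main step is to recover the value of a wire that a restriction hides. We do so by extrapolating, with a robust local inverse, from restrictions that the learner can sample to restrictions that it cannot.

## 1 Introduction

Under standard cryptographic assumptions, the inputs and outputs of a small circuit do not suffice to learn it efficiently [KV94]. Its full description obviously suffices. Dvir, Rao, Wigderson and Yehudayoff [DRWY12] connected these two situations by a parameter $\mu\in(0,1)$. An input $x$ is drawn from an unknown distribution. Each variable is left alive with probability $\mu$, and is otherwise fixed according to $x$. The learner receives $x$, the set of live variables, and the simplified device.

For the two classes studied in [DRWY12], the value of the constant $\mu$ turned out not to affect polynomial-time learnability. This was shown there for decision trees, and by Moitra and Saks [MS13] for DNF formulas. For richer devices it is unclear whether any $\mu<1$ is enough. Simplification deletes gates, and a circuit may be designed to do its important work in the gates that get deleted.

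*Is there a constant rate of live variables above which no circuit can hide what it computes? If so, what is it?*

### 1.1 Named and Anonymous Restrictions

We simplify circuits in the usual way: propagate constants, and delete everything that no longer feeds the output. We call the result a *view*. In a *named* view the surviving gates keep their names, so the view is a subgraph of the original circuit. In an *anonymous* view the names are erased.

Whether different restrictions should be presented consistently is discussed in [DRWY12, Section 1.2], and the algorithms there need no consistency. For general circuits we show that the choice decides the answer.

### 1.2 PAC-learning Circuits with Restriction Access

Our results are the following. In all of them $\mu$ is a constant.

1. For $\mu>1/2$, all circuits are properly learnable from named views in polynomial time, under every distribution (Theorem 4.1). For formulas this holds for all $\mu\ge 1/2$, with an exponent independent of $\mu$ (Theorem 3.1).

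2. For $\mu<1/2$, learning circuits or formulas from named views is as hard as ordinary PAC-learning of the same class. Already depth three is as hard as ordinary PAC-learning of DNF formulas (Theorem 6.1).

3. For every $\mu>0$, all circuits are learnable from named views in polynomial time under product distributions (Theorem 4.2).

4. For every $\mu<1$, learning circuits or formulas from anonymous views is as hard as ordinary PAC-learning of the same class. Already depth four is as hard as ordinary PAC-learning of decision trees (Theorem 6.2).

With names it is easy to assemble the frequently visible part of the circuit. The difficulty is that this part receives values from gates that the learner may never see. Those values matter, and they depend on the input. We call the task of finding them *value recovery*.

Here is why one half appears. Suppose that the values of a test input $x$ on a random set $S$ of half the variables force the value of some wire. A training view with live set $R$ can be evaluated at a point that agrees with $x$ on $R$. If $R$ contained $S$, the wire would take its forced value at that point. This containment is exponentially unlikely. However, when $\mu>1/2$ we can fix some more variables, so that $R$ leans slightly towards $S$ while its density stays above one half. The effect of leaning is a polynomial in the amount of the lean, and density above one half makes its coefficients decay geometrically. We can therefore extrapolate from a slight lean to full containment at polynomial cost.

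### 1.3 Related Work

The DNF learner of [DRWY12] works for $\mu>0.365$ and is based on population recovery. Later work on that problem includes [WY16, BIMP13, MS13, DST16]. To our knowledge, the DNF learner of [MS13] is the strongest previous polynomial-time result for restriction access. It does not need names, so our algorithms do not subsume it. Theorem 6.2 shows that, under a standard assumption, no learner without names reaches depth four.

Other models reveal or manipulate the inside of a circuit directly. Examples are hierarchical learning with a teacher [RS94] and value injection queries [AACW06]. Goldreich [Gol] suggested a variant of restriction access in which the learner gets an arbitrary device for the restricted function. Theorem 6.2 applies to that variant too.

Several of our tools are borrowed. Robust local inverses come from [DRWY12, MS13], and they are applied to noise operators in [DST16]. The inverse we use is classical polynomial extrapolation. We also use Harris's inequality [Har60] and reverse hypercontractivity [Bor82, MOS13]. Looking at all subcubes through one base point is related to the hazard derivative of [IKL+19]. Our hardness proofs are reductions in the style of [PW90]. Their gadgets follow the majority constructions of [Ajt83, Val84] and the two-labels-per-wire idea of garbled circuits [Yao86].

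### 1.4 Organization

Section 2 defines the model. Section 3 treats formulas. Section 4 reduces learning circuits to value recovery, which is solved in Section 5. Section 6 proves the hardness results.

## 2 The Formal Setting

A *circuit* is a directed acyclic graph. Its sources are labeled by literals or constants. Its other nodes are NOT gates, or AND and OR gates of any positive fan-in. One extra *output wire* leaves the output node, and every node has a path to it. Nodes have distinct short names, and a wire is named by its endpoints. The *size* is the number of wires. A *formula* is a circuit that is a tree and has negations only in its literals.

We write $w(z)$ for the value of a wire $w$ on an input $z$. The *absorbing* value is $0$ for AND and $1$ for OR. The other value is called *neutral*.

A restriction $\rho=(x,L)$ is identified with the subcube of points that agree with $x$ outside $L\subseteq[n]$.

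**Definition 2.1 (Simplification).** Under $\rho=(x,L)$, constants and literals on variables outside $L$ are *fixed* to their values at $x$. A NOT gate is fixed if its input is. An AND or OR gate is fixed to its absorbing value if some input is, and to its neutral value if all inputs are. All other nodes are *alive*. A wire has the status of the node that it leaves.

A wire is *visible* if it is alive and exposed. Here the output wire is always *exposed*, and another wire is exposed if the gate that it enters has a visible outgoing wire.

The *view* $C|_\rho$ consists of the visible wires and their endpoints, with names and labels. If the output wire is fixed, the view is its value.

Gates left with one input are not contracted. We use two immediate facts throughout.

**(F1)** If $\rho'\subseteq\rho$, then a wire fixed under $\rho$ is fixed to the same value under $\rho'$. Hence, for each $x$, being alive, exposed or visible is an increasing event in $L$.

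**(F2)** An exposed wire that is not visible is either the output wire, or is fixed to the neutral value of the gate that it enters. Hence $C|_\rho$ lets us compute $w(z)$ for every exposed $w$ and every $z\in\rho$. It also lets us compute $C|_{\rho'}$ for every $\rho'\subseteq\rho$.

Let $\mathsf{Ind}(\lambda)$ be the distribution of a subset of $[n]$ that contains each element independently with probability $\lambda$. Given an input distribution $\nu$, let $\mathcal D_\lambda$ be the distribution of $(x,L)$ with $x\sim\nu$ and $L\sim\mathsf{Ind}(\lambda)$ independent.

**Definition 2.2 (PAC-learning with restriction access [DRWY12]).** A *sample at rate $\mu$* is $(x,L,C|_{(x,L)})$ with $(x,L)\sim\mathcal D_\mu$. A learner gets $n$, a size bound $s$, parameters $\varepsilon,\delta\in(0,1/2)$, and independent samples. With probability at least $1-\delta$ it must output an efficiently computable $h$ with $\mathbb P_{x\sim\nu}[h(x)\ne C(x)]\le\varepsilon$. It is *proper* if $h$ is a device of the same class and has size at most $s$.

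The constant $\mu$ is known, and we ignore rounding in the learner's biased coins. By (F2), samples at rate $\mu$ yield ordinary labeled examples, and also samples at any lower rate.

## 3 Learning Formulas

**Theorem 3.1.** *For every $\mu\ge1/2$, formulas are properly learnable from named views, under every distribution, in time $\mathsf{poly}(n,s,1/\varepsilon,\log(1/\delta))$. The polynomial does not depend on $\mu$.*

We first show, for arbitrary circuits, that it suffices to predict views. This will be used again in Section 4.

### 3.1 Warmup: Learning from Predicted Views

To *cut* a wire is to detach it from its source and feed it a constant.

**Lemma 3.2.** *Let $H$ be obtained from $C$ by cutting a set $B$ of wires, none of which is visible in $C$ under $\rho$. Then $H|_\rho=C|_\rho$ if either of the following holds under $\rho$.*

*(a) Every wire that is exposed and fixed in $C$ is fixed to the same value in $H$.*

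*(b) Every wire of $B$ that is fixed in $C$ is fed its own value.*

*Proof.* Under (b), induction in topological order shows that every wire fixed in $C$ is fixed to the same value in $H$. So (b) implies (a).

Assume (a). Each input of a gate in $C|_\rho$ is either visible, and hence not cut, or neutral in both circuits. At least one input is visible. By induction from the sources, all wires visible in $C$ are alive in $H$. Thus every wire exposed in $C$ has the same status in both circuits, and the views coincide. □

For a set $K$ of wires, its *boundary* $\partial K$ consists of the wires outside $K$ that enter a gate with an outgoing wire in $K$, together with the output wire if that is outside $K$. After cutting $\partial K$, the output depends only on $K$ and on the constants used.

**Definition 3.3 (Predictor).** A *predictor at rate $\lambda$ with error $\varepsilon$* gets $(x,L)\sim\mathcal D_\lambda$, draws its own samples, and outputs $C|_{(x,L)}$ with probability at least $1-\varepsilon$. The probability is over $(x,L)$, the samples and its coins.

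**Proposition 3.4.** *Suppose that there is a predictor at some rate $\lambda$ that achieves error $\varepsilon$ in time $\mathsf{poly}(n,s,1/\varepsilon)$. Then there is a learner running in time $\mathsf{poly}(n,s,1/\varepsilon,\log(1/\delta))$. If $\lambda=1/2$, the learner can be made proper.*

*Proof.* It is enough to succeed with probability $3/4$. One then makes $O(\log(1/\delta))$ runs with error $\varepsilon/3$ and selects a hypothesis using fresh labeled examples.

For the first claim, take a predictor with error $\varepsilon/4$, and draw $L$, its samples and its coins in advance. Let $h(x)$ be the value of the predicted view at $x$. Markov's inequality finishes the proof.

Now let $\lambda=1/2$. We make all the restrictions pass through one point. Choose $u\in\{0,1\}^n$ uniformly, and put $L(x)=\{i:x_i\ne u_i\}$. For $x\sim\nu$, the pair $(x,L(x))$ has distribution $\mathcal D_{1/2}$, and its subcube contains $u$. Let $m=\lceil (s/\varepsilon)\ln(8s)\rceil$.

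> Draw $x^1,\dots,x^m\sim\nu$. Predict the view at each $(x^j,L(x^j))$ with error $1/(8m)$. Output the union of these views, or their common value if all are constant.

If the result is not a legal device of size at most $s$, output $0$.

With probability at least $7/8$ all the predictions are correct. Let $K$ be the set of wires in the true views. Each wire of $\partial K$ is exposed and fixed on some subcube containing $u$. By (F2), our hypothesis is equivalent to the circuit obtained by cutting each $w\in\partial K$ to the constant $w(u)$. By Lemma 3.2(b), it is correct at every $x$ for which all wires visible under $(x,L(x))$ lie in $K$.

Fix $u$. With probability at least $1-se^{-m\varepsilon/s}\ge7/8$, the set $K$ contains every wire that is visible under $(x,L(x))$ with probability at least $\varepsilon/s$. The remaining wires contribute error at most $\varepsilon$. □

### 3.2 Predicting Views of Formulas

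We use Harris's inequality [Har60]: under a product distribution on sets, two increasing events are nonnegatively correlated. Consequently an increasing and a decreasing event are nonpositively correlated.

*Proof of Theorem 3.1.* We may assume $\mu=1/2$. By Proposition 3.4 it suffices to build a predictor at rate $1/2$. Set
$$\gamma=\frac{\varepsilon}{5s^2},\qquad m=\Big\lceil\frac1\gamma\ln\frac{5s}{\varepsilon}\Big\rceil,\qquad \tau=\frac{\varepsilon\gamma}{5sm},\qquad M=\Big\lceil\frac{2m}\tau\Big\rceil .$$

**The predictor.** Given $(x,L)$, draw $M$ samples. Let $K$ be the set of wires visible in at least $m$ of them. Every $w\in\partial K$ is exposed in at least $m$ samples, and we use the first $m$ of these.

If such a sample has restriction $(y,R)$, let $z$ equal $x$ on $R$ and $y$ elsewhere. By (F2), we know the values at $z$ of all wires on the path from $w$ to the output. The *run* of the sample is the longest initial segment of this path on which these values are equal.

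> Let $c(w)$ be the value on a longest run among the $m$ samples. Cut each $w\in\partial K$ to $c(w)$, obtaining $H$, and output $H|_{(x,L)}$.

A non-output wire of $\partial K$ that appears in no sample gets the neutral value. The predictor therefore does not need to know that this wire exists.

**Long runs are correct.** Let $e$ be a wire on the path from $w$ to the output, possibly $w$ itself. Let $P$ be the segment from $w$ to $e$, inclusive. Let $E(w,e)$ be the event that, under $(x,L)$, the wire $e$ is exposed and all of $P$ is fixed to one value. Call this event *likely for $x$* if its probability over $L$ is at least $\gamma$. Put $v_w(x)=\mathbb P_L[w\text{ is visible under }(x,L)]$.

We claim that, for each $x$ for which some $E(w,e)$ is likely,
$$\mathbb P[\,w\in\partial K\text{ and }c(w)\ne w(x)\,]\le \exp(-\gamma m)+m\,v_w(x)/\gamma. \tag{1}$$

We may assume that $w$ is exposed with positive probability. Extend the samples to an infinite sequence. The first $m$ that expose $w$ are then independent, and each is distributed as a sample conditioned on exposing $w$. Consider one of them, with restriction $(y,R)$ and hybrid point $z$.

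Let $b=w(x)$. Since $E(w,e)$ is likely, every wire of $P$ has value $b$ at $x$. The point $z$ lies in the subcube $(x,\overline R)$, where $\overline R=[n]\setminus R$. Before conditioning, $\overline R$ is distributed as $L$. For each $y$, the event on which we condition is increasing in $R$.

The event that $P$ is fixed to $b$ under $(x,\overline R)$ is also increasing in $R$. By Harris's inequality its conditional probability is at least $\gamma$. When it occurs, all of $P$ has value $b$ at $z$.

On the other hand, if all of $P$ has value $1-b$ at $z$, then all of $P$ is alive under $(x,\overline R)$. This event is decreasing in $R$, so its conditional probability is at most $\mathbb P_L[P\text{ is alive under }(x,L)]$. One more application of Harris's inequality gives
$$v_w(x)\ge \mathbb P_L[e\text{ is exposed}]\cdot\mathbb P_L[P\text{ is alive}]\ge\gamma\,\mathbb P_L[P\text{ is alive}].$$

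So, except with the probability in (1), some run of value $b$ covers $P$ and no run of value $1-b$ does. Every longest run then has value $b$. This proves (1).

**Concluding.** Call $w$ *light* if $\mathbb E_x v_w(x)\le\tau$. Consider four bad events.

1. Some wire that is not light lies outside $K$. By Chernoff's bound this has probability at most $s\exp(-m/4)\le\varepsilon/5$.
2. Some light wire is visible under $(x,L)$. This has probability at most $s\tau\le\varepsilon/5$.
3. Some $E(w,e)$ occurs although it is not likely for $x$. This has probability at most $s^2\gamma=\varepsilon/5$.
4. Some light $w\in\partial K$ with a likely event has $c(w)\ne w(x)$. By (1) this has probability at most $s(\exp(-\gamma m)+m\tau/\gamma)\le2\varepsilon/5$.

Suppose that none occurs. Then all visible wires are in $K$, and it remains to check Lemma 3.2(a). Let $e$ be exposed and fixed to $b$, so that $e\in K\cup\partial K$. We show, by induction from the leaves, that every $w\in K\cup\partial K$ for which $E(w,e)$ occurs is fixed to $b$ in $H$.

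If $w\in\partial K$, then $w$ is light and $E(w,e)$ is likely, so $c(w)=b$. If $w\in K$ leaves a leaf, nothing has changed. If $w\in K$ leaves a gate, then the inputs of that gate that are fixed to $b$ suffice to fix it to $b$, and the induction hypothesis applies to each of them. Taking $w=e$ completes the proof. □

## 4 Learning Circuits using Value Recovery

The proof above takes a union bound over paths, and a circuit may have exponentially many paths. General circuits need a different method.

**Theorem 4.1.** *For every constant $\mu>1/2$, circuits are properly learnable from named views, under every distribution, in time $\mathsf{poly}(n,s,1/\varepsilon,\log(1/\delta))$.*

**Theorem 4.2.** *For every constant $\mu>0$, circuits are learnable from named views, under every (unknown) product distribution, in time $\mathsf{poly}(n,s,1/\varepsilon,\log(1/\delta))$.*

We prove the two theorems together, using a working rate $\lambda$ and a slack parameter $\beta$.

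- In the *general case*, $\nu$ is arbitrary, $\mu>1/2$, $\lambda=1/2$ and $\beta=\mu-1/2$.
- In the *product case*, $\nu$ is a product distribution and $\lambda=\beta=\mu/3$.

In both cases the exponent of the running time is $O(\beta^{-2}\log(2/\beta))$.

### 4.1 Value Recovery

**Definition 4.3 (VRP).** In the *value recovery problem* we are given $\tau,\eta\in(0,1/2)$, the name of a wire $w$, a pair $(x,L)\sim\mathcal D_\lambda$ without its view, and access to samples at rate $\mu$. We must output a bit $c(w)$. If $w$ is exposed with probability at least $\tau$ under $\mathcal D_\lambda$, we require
$$\mathbb P[\,w\text{ is fixed to }1-c(w)\text{ under }(x,L)\,]\le\eta .$$

The promise says nothing about how often the gates that compute $w$ are seen. The requirement also covers pairs $(x,L)$ under which $w$ is not exposed.

**Theorem 4.4.** *In both cases VRP can be solved in time $\mathsf{poly}(n,s)\cdot(1/(\tau\eta))^{O(\beta^{-2}\log(2/\beta))}$. The solver draws one batch of samples, whose size does not depend on $w$. If $w$ enters an AND or OR gate and is visible in no sample of the batch, then $c(w)$ is the neutral value of that gate.*

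The proof is in Section 5.

### 4.2 Learning Circuits

*Proof of Theorems 4.1 and 4.2.* By Proposition 3.4 it suffices to build a predictor at rate $\lambda$. Let $M=\lceil3s/\varepsilon\rceil$, $\tau=\varepsilon/(3sM)$ and $\eta=\varepsilon/(3s)$.

> Draw $M$ views at rate $\lambda$, and let $K$ be the set of their wires. Solve VRP on $(x,L)$ for every $w\in\partial K$, using one common fresh batch. Cut each $w\in\partial K$ to $c(w)$, and output the view of the resulting circuit at $(x,L)$.

No wire of $\partial K$ enters a NOT gate. A non-output wire of $\partial K$ that does not appear in the batch gets the neutral value and can be ignored. The predictor can therefore be implemented.

By Lemma 3.2(b), it is correct unless one of the following happens.

1. Some wire visible under $(x,L)$ is outside $K$. By symmetry among $M+1$ independent restrictions, this has probability at most $s/(M+1)$.
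2. Some wire with exposure probability below $\tau$ is in $\partial K$. Each wire of $\partial K$ is exposed in one of the $M$ views, so this has probability at most $sM\tau$.
3. The solver errs on some wire with exposure probability at least $\tau$. This has probability at most $s\eta$.

The total is at most $\varepsilon$. □

## 5 Solving VRP using Robust Local Inverses

Fix a wire $w$. Let $a$ be the absorbing value of the gate that it enters. If $w$ is the output wire or enters a NOT gate, let $a=1$. The solver has two ingredients. The first is a polynomial that can be estimated near $0$ and whose value at $1$ reveals $w$. The second is a stable way to pass from the former values to the latter.

### 5.1 Probe Polynomials

**Proposition 5.1.** *In both cases there is a polynomial $G(t)=\sum_k G_kt^k$, whose coefficients are functions of $(x,L)$, with the following properties.*

*(i) For $t\in[0,\beta]$, a random bit with mean $G(t)$ can be computed efficiently from $(x,L)$ and one sample. This bit is $0$ if $w$ enters an AND or OR gate and is not visible in the sample.*

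*(ii) Under $\mathcal D_\lambda$ the functions $G_k$ are pairwise orthogonal, and $\sum_k(1-\beta)^{-k}\,\mathbb E\,G_k^2\le1$.*

*(iii) If $w$ is fixed to $1-a$ under $(x,L)$, then $G(1)=0$. If $w$ is exposed with probability at least $\tau$, then for every $\eta\in(0,1)$,*
$$\mathbb P[\,w\text{ is fixed to }a\text{ and }G(1)<\theta\,]\le2\eta,\qquad\text{where }\theta=\eta\,(\eta\tau)^{2/\beta}.$$

We construct $G$ in Section 5.4, after showing how it is used.

### 5.2 A Robust Local Inverse

The next lemma gives a robust local inverse, in the sense of [DRWY12], for a Vandermonde matrix with geometrically weighted rows.

**Lemma 5.2.** *Let $0<\beta<1$, let $d\ge1$, and put $t_j=j\beta/d$ for $0\le j\le d$. There are explicit reals $\alpha_j$ with $\sum_j|\alpha_j|\le(2e/\beta)^d$ such that the numbers $m_k=\sum_j\alpha_jt_j^k$ satisfy $m_k=1$ for $0\le k\le d$, and $0\le m_k\le1$ for all $k$.*

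*Proof.* Take the Lagrange weights $\alpha_j=\prod_{i\ne j}(1-t_i)/(t_j-t_i)$. They evaluate polynomials of degree at most $d$ exactly at $1$, so $m_k=1$ for $k\le d$. Moreover,
$$\sum_j|\alpha_j|\le\Big(\frac d\beta\Big)^d\sum_j\frac1{j!\,(d-j)!}=\frac{(2d/\beta)^d}{d!}\le\Big(\frac{2e}\beta\Big)^d .$$

For the last claim we use the identity
$$\sum_{k\ge0}(1-m_k)\xi^k=\frac1{1-\xi}-\sum_j\frac{\alpha_j}{1-t_j\xi}=\frac{\xi^{d+1}}{1-\xi}\prod_j\frac{1-t_j}{1-t_j\xi}.$$
To verify the second equality, multiply the middle expression by $(1-\xi)\prod_j(1-t_j\xi)$. The result is a polynomial of degree at most $d+1$. It is divisible by $\xi^{d+1}$, and it equals $\prod_j(1-t_j)$ at $\xi=1$.

The product on the right has nonnegative coefficients that sum to $1$. Dividing by $1-\xi$ takes their partial sums. Hence $1-m_k\in[0,1]$. □

### 5.3 VRP Solver

*Proof of Theorem 4.4.* We achieve error $4\eta$, which suffices after rescaling $\eta$. With $\theta$ as in Proposition 5.1, set
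$$d=\Big\lceil\frac1\beta\ln\frac{16}{\eta\theta^2}\Big\rceil,\qquad N=\Big\lceil\frac{16\,(2e/\beta)^{2d}}{\eta\theta^2}\Big\rceil .$$

> For each $j\le d$, let $\tilde G_j$ be the average of $N$ independent bits with mean $G(t_j)$. Output $a$ if $\sum_j\alpha_j\tilde G_j\ge\theta/2$, and output $1-a$ otherwise.

Since $d=O(\beta^{-2}\log(1/(\eta\tau)))$, the running time is as stated. The claim about wires that are never visible follows from (i).

**Extrapolation error.** By (ii) and Lemma 5.2,
$$\mathbb E\Big(G(1)-\sum_j\alpha_jG(t_j)\Big)^2=\sum_{k>d}(1-m_k)^2\,\mathbb E\,G_k^2\le(1-\beta)^d\le\frac{\eta\theta^2}{16}.$$

**Sampling error.** Given $(x,L)$, the sum $\sum_j\alpha_j\tilde G_j$ has mean $\sum_j\alpha_jG(t_j)$. Its variance is at most $(2e/\beta)^{2d}/N\le\eta\theta^2/16$.

Each of the two errors is therefore smaller than $\theta/4$ except with probability $\eta$. When both are, the estimate differs from $G(1)$ by less than $\theta/2$. By (iii), the solver errs with probability at most $4\eta$. □

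### 5.4 Construction of Probe Polynomials

On a finite product probability space, let $T_r$ be the noise operator that keeps each coordinate with probability $r$ and resamples it otherwise. The reverse hypercontractive inequality [MOS13, Corollary 1.11] states that
$$\|T_rf\|_{q'}\ge\|f\|_q\qquad\text{for positive }f,\quad q'<q<1,\quad r\le\frac{1-q}{1-q'} .$$

**Lemma 5.3.** *Let $r\le1-\beta$, and let $\psi$ take values in $[0,1]$ with $\mathbb E\psi\ge\tau$. Then $\mathbb P[\,T_r\psi<(\eta\tau)^{2/\beta}\,]\le\eta$.*

*Proof.* Take $q=\beta/2$ and $q'=-\beta/2$, which is allowed because $1-\beta\le(1-q)/(1+q)$. Apply the inequality to $\psi+\xi$ and let $\xi\downarrow0$. This gives $\mathbb E(T_r\psi)^{-q}\le1/\mathbb E\psi^q\le1/\tau$. Now use Markov's inequality. □

*Proof of Proposition 5.1.*

**The general case.** For a set $R$ and an input $y$, let $z(y,R)$ equal $x$ on $R$ and $y$ elsewhere. Define
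$$\psi(R)=\mathbb P_{y\sim\nu}[\,w\text{ is exposed under }(y,R)\,],$$
$$\varphi(R)=\mathbb P_{y\sim\nu}[\,w\text{ is exposed under }(y,R)\text{ and }w(z(y,R))=a\,].$$
The function $\varphi$ depends on $x$ but not on $L$.

Let $p=(1+\beta)/2$ and $r=(1-p)/p$, so that $r\le1-\beta$. Put $\sigma_i=1$ for $i\notin L$ and $\sigma_i=-1$ for $i\in L$. Since $\lambda=1/2$, the vector $\sigma$ is uniform and independent of $x$. For $t\in[0,1]$, let $R_t$ contain each $i$ independently with probability
$$p_i(t)=p+t(1-p)\sigma_i,$$
and define $G(t)=\mathbb E\,\varphi(R_t)$.

*(i)* For $t\le\beta$ we have $p_i(t)\le p+\beta/2=\mu$. Given a sample with restriction $(y,J)$, keep each $i\in J$ with probability $p_i(t)/\mu$. The resulting set $R\subseteq J$ is distributed as $R_t$ and is independent of $y$. By (F2) we can decide the event in the definition of $\varphi(R)$, and its indicator is the required bit. Suppose that $w$ enters an AND or OR gate and is not visible in the sample. Then $w$ is either unexposed or fixed to $1-a$ there, and the bit is $0$.

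*(ii)* Let $\chi_i(R)=(\mathbf 1_{i\in R}-p)/\sqrt{p(1-p)}$. The products $\chi_U=\prod_{i\in U}\chi_i$ form an orthonormal basis under $\mathsf{Ind}(p)$. Write $\varphi=\sum_U\hat\varphi(U)\chi_U$, so that $\sum_U\hat\varphi(U)^2\le1$. Since $\mathbb E\,\chi_i(R_t)=t\sqrt r\,\sigma_i$,
$$G_k=r^{k/2}\sum_{|U|=k}\hat\varphi(U)\prod_{i\in U}\sigma_i .$$
For every fixed $x$ these functions of $\sigma$ are orthogonal, and $\sum_kr^{-k}\,\mathbb E_\sigma G_k^2\le1$. Now average over $x$ and use $r\le1-\beta$.

*(iii)* The set $R_1$ always contains $\overline L$, so $z(y,R_1)$ lies in the subcube $(x,L)$. Thus $G(1)=0$ if $w$ is fixed to $1-a$, and $G(1)=\mathbb E\,\psi(R_1)$ if $w$ is fixed to $a$.

Keep each element of $R_1$ with probability $1/(2p)$, obtaining a set $R'$. It contains each $i$ independently with probability $(1+r\sigma_i)/2$. By (F1) the function $\psi$ is increasing, and hence
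$$\mathbb E\,\psi(R_1)\ge\mathbb E\,\psi(R')=(T_r\psi)(\overline L),$$
where $T_r$ refers to the uniform distribution on sets. The uniform mean of $\psi$ is the probability that $w$ is exposed under $\mathcal D_{1/2}$, which is at least $\tau$. The set $\overline L$ is uniform, so Lemma 5.3 gives (iii).

**The product case.** Let $L_1,L_2\sim\mathsf{Ind}(\beta)$ be independent. For an input $z$, define
$$\psi(z)=\mathbb P[\,w\text{ is exposed under }(z,L_1\cup L_2)\,],\qquad\varphi(z)=\psi(z)\,\mathbf 1_{w(z)=a}.$$
Draw $y\sim\nu$ and $R\sim\mathsf{Ind}(t)$ independently. Let $z_t$ equal $x$ on $R\setminus L$ and $y$ elsewhere, and define $G(t)=\mathbb E\,\varphi(z_t)$.

*(i)* For $t\le\beta$, the set $L_1\cup L_2\cup R$ has rate at most $3\beta=\mu$. Given a sample with restriction $(y,J)$, thin $J$ to obtain this union, and split it according to the correct conditional distribution. This produces independent sets $L_1,L_2,R\subseteq J$, independent of $y$. The subcube $(z_t,L_1\cup L_2)$ lies in $(y,J)$. By (F2) we can compute the indicator that it exposes $w$ and that $w(z_t)=a$. This bit has mean $G(t)$, and it vanishes when required for the same reason as before.

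*(ii)* Discard the coordinates that are constant under $\nu$. Let $\chi_i$ be the $i$-th coordinate, normalized to mean $0$ and variance $1$, and expand $\varphi=\sum_U\hat\varphi(U)\chi_U$. Then
$$G_k=\sum_{|U|=k}\hat\varphi(U)\,\chi_U(x)\,\mathbf 1_{U\cap L=\emptyset}.$$
These functions are orthogonal, and $\mathbb E\,G_k^2=(1-\beta)^k\sum_{|U|=k}\hat\varphi(U)^2$. Parseval's identity gives (ii).

*(iii)* The point $z_1$ is $x$ with the coordinates in $L$ resampled. So $G(1)=0$ if $w$ is fixed to $1-a$. If $w$ is fixed to $a$, then $G(1)$ equals
$$\Psi=\mathbb E[\,\psi(x)\mid L,\ x_{\overline L}\,].$$

Let $\psi_0(z)$ be the probability that $w$ is exposed under $(z,L_1)$, so that $\mathbb E\psi_0\ge\tau$. If $z'$ is obtained by resampling $z$ on $L_2$, then $(z',L_1)\subseteq(z,L_1\cup L_2)$. By (F1) we get $\psi\ge T_{1-\beta}\psi_0$. Lemma 5.3 now gives $\mathbb P[\psi(x)<\theta/\eta]\le\eta$. Markov's inequality, applied conditionally on $L$ and $x_{\overline L}$, gives $\mathbb P[\Psi<\theta\text{ and }\psi(x)\ge\theta/\eta]\le\eta$. Hence $\mathbb P[\Psi<\theta]\le2\eta$. □

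## 6 When Restrictions Do Not Help

In this section, *efficient* means time $\mathsf{poly}(n,s,1/\varepsilon,1/\delta)$ under every distribution, with arbitrary efficiently computable hypotheses. An *ordinary* learner sees only pairs $(x,f(x))$.

All our reductions have the same form. Let $f$ be the target of the ordinary learner. Let $N$ be the least odd integer above $n+s+1/\varepsilon+1/\delta+N_0$, where $N_0$ is a large constant. Encode $x$ as $\tilde x$ by repeating each bit $\mathsf{poly}(N)$ times. We exhibit a device $D$ of size $\mathsf{poly}(N)$ with $D(\tilde x)=f(x)$ and the following property:

> For every $x$, the view of $D$ at $(\tilde x,L)$ can be computed efficiently from $x$, $f(x)$ and $L$ alone, except with probability $2^{-\Omega(N)}$ over $L$.

An efficient learner for $D$ draws $\mathsf{poly}(N)$ samples. We can thus simulate all of them from ordinary examples, with total error at most $\delta/2$. We run the learner with confidence parameter $\delta/2$ and return $x\mapsto h(\tilde x)$.

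### 6.1 Below One Half

**Theorem 6.1.** *Fix $0<\mu<1/2$. An efficient learner from named views for circuits, for formulas, or for depth-three formulas yields an efficient ordinary learner for circuits, for formulas, or for DNF formulas, respectively.*

*Proof.* In each case the view will be the constant $f(x)$.

**Circuits and formulas.** Replace each literal by a polynomial-size monotone formula [Val84] for the majority of its $N$ copies. Except with probability $2^{-\Omega(N)}$, more than half of the copies of every variable are fixed. A monotone formula is fixed to $b$ whenever it evaluates to $b$ with all its live inputs set to $1-b$, as follows by induction on the formula. So all the majorities are fixed, and therefore so is the output.

**Depth three.** Let $q$ be the least integer with $((1-\mu)/\mu)^q\ge4nN$, and let $k=\lceil N(1-\mu)^{-q}\rceil$. Then $q=O(\log N)$ and $k=\mathsf{poly}(N)$. In the DNF formula for $f$, replace each literal by an AND of $k$ ORs, each over its own $q$ copies of that literal. Let $D$ be the OR of $N$ such formulas, on disjoint sets of copies. After merging adjacent gates of the same type, $D$ has depth three.

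The gadget of a false literal fails to be fixed to $0$ with probability $(1-(1-\mu)^q)^k\le e^{-N}$. So if $f(x)=0$, then $D$ is fixed to $0$ except with probability $nNe^{-N}$.

The gadget of a true literal fails to be fixed to $1$ with probability at most $k\mu^q\le1/(2n)$. So if $f(x)=1$, a satisfied term is fixed to $1$ with probability at least $1/2$ in each of $N$ independent trials. Then $D$ is fixed to $1$ except with probability $2^{-N}$. □

### 6.2 Without Names

An *anonymous view* is a view given only up to renaming of its nodes. It still shows the gate types, the literals, and the left-to-right order of the surviving inputs of each gate. The next theorem remains true if inputs are also permuted or gates are contracted, since the reduction can carry out these steps itself.

**Theorem 6.2.** *Fix $0<\mu<1$. An efficient learner from anonymous views for circuits, for formulas, or for depth-four formulas yields an efficient ordinary learner for circuits, for formulas, or for decision trees, respectively.*

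*Proof.* Use $N$ copies of each variable. Let $X_i^b$ be the AND of the $N$ literals stating that the copies of $x_i$ equal $b$. Except with probability $n(\mu^N+(1-\mu)^N)$, every variable has both a live copy and a fixed copy. Assume this. Then $X_i^{1-x_i}$ is fixed to $0$, while $X_i^{x_i}$ is alive and simplifies to the AND of its live literals.

**Decision trees.** For a reachable leaf $v$, let $B_{v,i}\subseteq\{0,1\}$ be the set of values of $x_i$ consistent with the path to $v$. Define the depth-four formula
$$D=\bigvee_{v\text{ accepting}}\ \bigwedge_{i=1}^n\ \bigvee_{b\in B_{v,i}}X_i^b .$$
If $f(x)=0$, the view is $0$. Otherwise exactly one input of the top gate survives. Below its $i$-th OR gate, only $X_i^{x_i}$ survives, whether or not the path queries $x_i$. The anonymous view therefore depends only on $x$ and $L$.

**Circuits and formulas.** Compute $f$ by a circuit of binary gates whose wiring depends only on $n$ and $s$. The function $f$ determines only which of the $16$ binary operations each gate performs. For circuits, let each gate select its two inputs from the earlier nodes through trees of projection gates. For formulas, use a complete binary tree of depth $O(\log(ns))$ whose leaves run cyclically through the variables. This is possible after balancing the formula [Spi71], with projections used for padding and for selecting variables.

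Replace the input $x_i$ by the pair $X_i^0,X_i^1$. Replace each gate $g=\mathrm{op}(g_1,g_2)$ by the pair
$$g^c=\bigvee_{(b_1,b_2):\ \mathrm{op}(b_1,b_2)=c}\big(g_1^{b_1}\wedge g_2^{b_2}\big),\qquad c\in\{0,1\},$$
where an empty OR is the constant $0$. The output of $D$ is $g^1$ for the original output gate $g$. In the formula case, unfold $D$ into a tree, which has size $N\cdot8^{O(\log(ns))}=\mathsf{poly}(N)$.

By induction, $g^{1-g(x)}$ is fixed to $0$, and $g^{g(x)}$ is alive with exactly one live input, namely $g_1^{g_1(x)}\wedge g_2^{g_2(x)}$. If $f(x)=0$, the view is $0$. Otherwise the view is the known wiring, with each gate replaced by a unary OR above a binary AND, and each input replaced by the simplified $X_i^{x_i}$. It does not depend on the operations. □

Vardi [Var26] proved that polynomial-size decision trees have no efficient ordinary learner, assuming that LWE in dimension $n$, with the parameters specified there, has no $2^{O(n^{0.51})}$-time distinguisher. A decision tree can be written as a DNF formula of polynomially related size. Under that assumption, then, none of the learners in Theorems 6.1 and 6.2 exists. Together with Theorem 3.1 this gives an exact threshold.

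**Corollary 6.3.** *Under the same assumption, for constant $\mu\in(0,1)$, formulas are efficiently learnable from named views if and only if $\mu\ge1/2$.*

## 7 Conclusions and Open Problems

With named gates, restriction access changes abruptly at one half. Above that rate every circuit can be learned in polynomial time. Below it, learning circuits is as hard as with black-box access. Without names it is that hard at every constant rate.

Three cases remain open. First, we do not know whether general circuits are efficiently learnable at exactly $\mu=1/2$, since the exponent in Theorem 4.1 grows as $\mu$ approaches this value. Second, anonymous views suffice for depth two [MS13] and, conditionally, fail for depth four. This leaves depth three with $\mu\ge1/2$. Third, there is an intermediate model in which gates left with a single input are contracted and lose their names. Our hardness result for $\mu<1/2$ holds there, but our algorithms use those names.
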